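\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\ol}{\overline}

\title{An elementary convergence proof for the optimal regulation\\ of flow networks with transient constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Trip, Scholten and De Persis on the distributed control of flow networks. The theorem assumes a connected network with at least one controllable input, a balanced and strongly connected communication graph, strictly increasing nonlinearities and an attainable optimal steady state. It asserts that every closed loop solution respects the capacity constraints and converges to an equilibrium with the desired output and the optimal input. We show that the closed loop is a chain of three integrators, up to terms that vanish with the dissipation. One calculus inequality then forces the velocity of the state to zero. No invariance principle, semistability theorem or prior classification of the equilibria is used, and the nonlinearities need only be continuous rather than differentiable.
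\end{abstract}

\noindent\emph{Key words:} Flow networks, Distributed control, Passivity, Global convergence.

\section{Introduction}
A flow network describes material that is stored at the nodes of a graph and transported along its edges, such as hot water in a district heating system or charge in a direct current grid. A basic task is to hold the storage levels at given values when the demand is unknown, and integral controllers on the edges are a standard tool for it (\citealp{wei2013}; \citealp{burger2015}). Since the network has no damping of its own, such controllers can produce persistent oscillations.

\citet{trip2017} remove the oscillations by giving every flow controller and every input controller an auxiliary state. Their main result (Theorem 1 there) states that, under the assumptions recalled below, the closed loop converges globally to an optimal steady state, while the flows and inputs stay within their limits. The proof classifies the equilibria, establishes two passivity properties, applies LaSalle's invariance principle, determines the invariant set by inverting the Jacobians of the nonlinearities, and ends with a semistability theorem (\citealp[Theorem 4.20]{haddad2008}). We know of no other proof. The closest later works add similar auxiliary dynamics to primal-dual and saddle flows (\citealp{yamashita2018}; \citealp{you2024}), and they also rely on an invariance principle.

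\subsection{Main contributions}
We prove the theorem in full by following a single solution. The specific contributions, and the ideas we borrow, are as follows.

(i) The proof rests on one observation. Once the dissipation has died out, the feedback loop between the network and its controllers is cut: the auxiliary states drive the storage levels, the storage levels drive the remaining controller states, and nothing is fed back. A bounded integrator with a slowly varying input must itself vary slowly, so the whole velocity vector tends to zero. This replaces the invariance principle and the analysis of the invariant set. The classification of the equilibria becomes a consequence of the theorem instead of a step towards it.

(ii) The nonlinearities are never differentiated, so continuity is enough. With a few more lines, the outputs, inputs and flows are shown to converge for continuous nondecreasing maps, such as hard saturations, if the steady state values are interior to their ranges. The compartmental extension of \citet[Theorem 2]{trip2017} follows as well.

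(iii) The tools are known, and we prove them in the form needed. The storage function is that of \citet{trip2017}, of a type common in passivity theory (\citealp{jayawardhana2007}). Centering it at a limit point is also their idea; we carry this out directly, in the manner of \citet{opial1967}. The calculus lemma combines the lemma of \citet{barbalat1959} with an estimate of the kind due to \citet{landau1913}; see \citet{redheffer1979} and \citet{farkas2014} for related statements. Its second half is an asymptotic form of the fact that a bounded integrator cannot have a nonzero constant input, which \citet[proof of Theorem 12]{yamashita2018} use on the invariant set.

\subsection{Outline}
Sections \ref{sec:model}--\ref{sec:controller} recall the model, the control problem and the controllers of \citet{trip2017}. Section \ref{sec:stability} contains the proof. Section \ref{sec:extensions} treats saturated and compartmental flows, and Section \ref{sec:conclusions} concludes.

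\subsection{Notation}
We write $\one_n$ for the all-ones vector in $\R^n$, $\mathcal R(f)$ for the range of $f$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. The symbol $o(1)$ denotes a signal that tends to zero as $t\to\infty$. All matrices $T_\star$ are diagonal with positive diagonal entries, and the maps $h,f,g$ act componentwise. Solutions start at $t=0$ and are maximal. From the theory of differential equations we use only that, for a continuous vector field, solutions exist and the bounded ones are defined for all $t\ge0$.

\section{Flow networks}\label{sec:model}
Let $B\in\R^{n\times m}$ be the incidence matrix of an arbitrarily oriented graph $\mathcal G$ with $n$ nodes and $m$ edges. The first $p$ nodes have a controllable input, and $E=[\,I_p\ \ 0\,]^T\in\R^{n\times p}$. The storage levels $x$ and the outputs $y$ obey
\begin{equation}\label{model}
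T_x\dot x=-B\lambda+Eu-d,\qquad y=h(x),
\end{equation}
with flows $\lambda\in\R^m$, inputs $u\in\R^p$ and an unknown constant demand $d\in\R^n$.

\begin{assumption}[Network]\label{as:network}
$\mathcal G$ is connected and $p\ge1$.
\end{assumption}

The entries of $B^Tv$ are the differences of $v$ along the edges. Hence $\ker(B^T)=\im(\one_n)$, and $\im(B)$ consists of the vectors with zero sum.

\section{Optimal regulation with constraints}\label{sec:problem}
The inputs have the cost $C(u)=\frac12u^TQu+r^Tu+s$, where $Q=\operatorname{diag}(q_1,\dots,q_p)$ and $q_i>0$. Exactly one vector $\ol u$ satisfies
\begin{equation}\label{ubar}
Q\ol u+r\in\im(\one_p),\qquad \one_p^T\ol u=\one_n^Td,
\end{equation}
namely $\ol u=Q^{-1}(\kappa\one_p-r)$ with $\kappa=(\one_n^Td+\one_p^TQ^{-1}r)/(\one_p^TQ^{-1}\one_p)$. It is the optimal steady state input. Indeed, $B\lambda=Eu-d$ is solvable precisely when $\one_p^Tu=\one_n^Td$, and for such $u$ we have $C(u)-C(\ol u)=\frac12(u-\ol u)^TQ(u-\ol u)$.

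\begin{problem}[Optimal output regulation]\label{problem}
Given a setpoint $\ol y$ and possibly infinite limits $\lambda_k^\pm$, $u_i^\pm$, achieve $y(t)\to\ol y$ and $u(t)\to\ol u$ by distributed control, subject to
\begin{equation}\label{constraints}
\lambda_k^-<\lambda_k(t)<\lambda_k^+,\qquad u_i^-<u_i(t)<u_i^+\qquad\text{for all $k$, $i$ and $t\ge0$.}
\end{equation}
\end{problem}

\section{Controllers and feasibility}\label{sec:controller}
The controllers of \citet{trip2017} set $\lambda=f(\mu)$ and $u=g(\theta)$, and have auxiliary states $\xi\in\R^m$ and $\phi\in\R^p$. With $y=h(x)$, the closed loop for $z=(x,\mu,\xi,\theta,\phi)$ is
\begin{equation}\label{loop}
\begin{aligned}
T_x\dot x&=-B\lambda+Eu-d,\\
T_\mu\dot\mu&=B^T(y-\ol y)-(\lambda-\xi), &\qquad T_\xi\dot\xi&=\lambda-\xi,\\
T_\theta\dot\theta&=-E^T(y-\ol y)-(u-\phi), & T_\phi\dot\phi&=u-\phi-QL(Q\phi+r).
\end{aligned}
\end{equation}
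Here $[Lc]_i=\sum_ja_{ij}(c_i-c_j)$ defines the Laplacian of a directed communication graph on the $p$ actuated nodes, with weights $a_{ij}\ge0$.

\begin{assumption}[Communication]\label{as:com}
The communication graph is strongly connected and balanced, the latter meaning that $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$.
\end{assumption}

Balance gives $\sum_{i,j}a_{ij}c_i^2=\sum_{i,j}a_{ij}c_j^2$, and thus the familiar identity (\citealp{olfati2004})
\begin{equation}\label{laplacian}
c^TLc=\tfrac12\sum_{i,j}a_{ij}(c_i-c_j)^2\qquad\text{for all }c\in\R^p.
\end{equation}

\begin{assumption}[Nonlinearities]\label{as:maps}
The functions $h_i,f_k,g_i:\R\to\R$ are continuous and strictly increasing, with $\mathcal R(f_k)=(\lambda_k^-,\lambda_k^+)$ and $\mathcal R(g_i)=(u_i^-,u_i^+)$.
\end{assumption}

\begin{assumption}[Attainability]\label{as:attain}
We have $\ol y\in\mathcal R(h)$ and $\ol u\in\mathcal R(g)$, and some $\ol\lambda\in\mathcal R(f)$ satisfies $B\ol\lambda=E\ol u-d$.
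\end{assumption}

These are Assumptions 1--6 of \citet{trip2017} and their standing hypothesis on $h$, with continuous differentiability weakened to continuity. (They write $\ol\lambda$ as $B^\dagger(E\ol u-d)+(I-B^\dagger B)\omega$, which is the general solution of $B\ol\lambda=E\ol u-d$.) Choose $\ol z=(\ol x,\ol\mu,\ol\xi,\ol\theta,\ol\phi)$ with
\begin{equation}\label{zbar}
h(\ol x)=\ol y,\qquad f(\ol\mu)=\ol\xi=\ol\lambda,\qquad g(\ol\theta)=\ol\phi=\ol u.
\end{equation}
Since $L\one_p=0$, substitution shows that $\ol z$ is an equilibrium of \eqref{loop}.

\section{Stability analysis}\label{sec:stability}
We need an energy balance and a fact from calculus. Put $H(z)=(h(x),f(\mu),\xi,g(\theta),\phi)$, and let $T_j$ be the coefficient of $\dot z_j$ in \eqref{loop}.

\begin{lemma}[Energy balance]\label{lem:energy}
Let Assumptions \ref{as:com} and \ref{as:maps} hold, and let $z^*$ be any equilibrium of \eqref{loop}. Write $\Delta$ for the deviation of a quantity from its value at $z^*$, and define
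\[
V_{z^*}(z)=\sum_jT_j\int_{z_j^*}^{z_j}\bigl(H_j(\sigma)-H_j(z_j^*)\bigr)\,d\sigma .
\]
Then $V_{z^*}\ge0$, and for every $\delta>0$ there is an $\alpha>0$ such that
\begin{equation}\label{coercive}
\|z-z^*\|_\infty\le\delta+V_{z^*}(z)/\alpha\qquad\text{for all }z.
\end{equation}
Along every solution,
\begin{equation}\label{balance}
\dot V_{z^*}=-\|\Delta\lambda-\Delta\xi\|^2-\|\Delta u-\Delta\phi\|^2-(Q\Delta\phi)^TL(Q\Delta\phi)\le0.
\end{equation}
\end{lemma}

\begin{proof}
Each integral is nonnegative because $H_j$ is increasing. Let $\alpha>0$ be the least of the numbers $T_j|H_j(z_j^*\pm\delta)-H_j(z_j^*)|$. Then the $j$-th summand is at least $\alpha(|z_j-z_j^*|-\delta)$, which gives \eqref{coercive}. Subtracting the equilibrium equations from \eqref{loop}, we find
\begin{align*}
\dot V_{z^*}={}&\Delta y^T(-B\Delta\lambda+E\Delta u)+\Delta\lambda^T(B^T\Delta y-\Delta\lambda+\Delta\xi)+\Delta\xi^T(\Delta\lambda-\Delta\xi)\\
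&+\Delta u^T(-E^T\Delta y-\Delta u+\Delta\phi)+\Delta\phi^T(\Delta u-\Delta\phi-QLQ\Delta\phi).
\end{align*}
The terms containing $B$ or $E$ cancel. What remains is \eqref{balance}, whose sign follows from \eqref{laplacian}.
\end{proof}

\begin{lemma}[Vanishing velocity]\label{lem:velocity}
Let $w$ be a bounded $C^1$ vector function on $[0,\infty)$. Then $\dot w\to0$ in each of the following cases:
\begin{itemize}
\item[(a)] $w$ converges and $\dot w$ is uniformly continuous;
\item[(b)] $\dot w=F(v)+o(1)$, where $v:[0,\infty)\to\R^\ell$ is bounded and $C^1$, $\dot v\to0$, and $F$ is continuous on $\R^\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Comparing $\dot w(t)$ with the mean of $\dot w$ over $[t,t+\tau]$ gives, for every $\tau>0$,
\begin{equation}\label{window}
\|\dot w(t)\|\le\frac{\|w(t+\tau)-w(t)\|}{\tau}+\max_{0\le\sigma\le\tau}\|\dot w(t+\sigma)-\dot w(t)\|.
\end{equation}
Fix $\varepsilon>0$. In case (a), a small $\tau$ makes the second term at most $\varepsilon$ for all $t$, and the first term tends to zero. In case (b), a large $\tau$ makes the first term at most $\varepsilon$ for all $t$. The second term then tends to zero, because $\max_{0\le\sigma\le\tau}\|v(t+\sigma)-v(t)\|\to0$ and $F$ is uniformly continuous on bounded sets. In both cases $\limsup_{t\to\infty}\|\dot w(t)\|\le\varepsilon$.
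\end{proof}

We can now prove Theorem 1 of \citet{trip2017}.

\begin{theorem}[Global convergence to an optimal equilibrium]\label{thm:main}
Let Assumptions \ref{as:network}--\ref{as:attain} hold. Every solution of \eqref{loop} is defined for all $t\ge0$, satisfies \eqref{constraints}, and converges to an equilibrium in
\[
\Upsilon=\bigl\{z \;\big|\; B(f(\mu)-f(\ol\mu))=0,\ B(\xi-\ol\xi)=0,\ x=\ol x,\ \theta=\ol\theta,\ \phi=\ol\phi\bigr\}.
\]
In particular $\lambda$ tends to a constant, $y\to\ol y$ and $u\to\ol u$, so that Problem \ref{problem} is solved.
\end{theorem}

\begin{proof}
The constraints \eqref{constraints} hold by the choice of $\mathcal R(f)$ and $\mathcal R(g)$.

\emph{Step 1: the dissipation vanishes.} By Lemma \ref{lem:energy} with $z^*=\ol z$, the solution is bounded, hence defined for all $t\ge0$, and $V_{\ol z}(z(t))$ converges. With $c=Q\phi+r$, equations \eqref{ubar}, \eqref{laplacian} and \eqref{zbar} turn \eqref{balance} into
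\[
-\dot V_{\ol z}=\|\lambda-\xi\|^2+\|u-\phi\|^2+\tfrac12\sum_{i,j}a_{ij}(c_i-c_j)^2 .
\]
This is a continuous function of $z$. It is uniformly continuous in $t$, because $z$ is bounded and, by \eqref{loop}, so is $\dot z$. Lemma \ref{lem:velocity}(a) yields
\begin{equation}\label{small}
\lambda-\xi\to0,\qquad u-\phi\to0,\qquad c_i-c_j\to0\quad\text{whenever }a_{ij}>0.
\end{equation}

\emph{Step 2: the velocity vanishes.} By \eqref{small}, the closed loop \eqref{loop} takes the form of a chain:
\begin{subequations}\label{chain}
\begin{gather}
\dot\xi=o(1),\qquad \dot\phi=o(1),\label{chain1}\\
T_x\dot x=-B\xi+E\phi-d+o(1),\label{chain2}\\
T_\mu\dot\mu=B^T(h(x)-\ol y)+o(1),\qquad T_\theta\dot\theta=-E^T(h(x)-\ol y)+o(1).\label{chain3}
\end{gather}
\end{subequations}
Lemma \ref{lem:velocity}(b) with $v=(\xi,\phi)$ gives $\dot x\to0$. With $v=x$ it then gives $(\dot\mu,\dot\theta)\to0$. Thus $\dot z\to0$.

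\emph{Step 3: the state converges.} By boundedness, $z(t_k)\to z^*$ for some $z^*$ and some $t_k\to\infty$. Since $\dot z\to0$, the point $z^*$ is an equilibrium. By Lemma \ref{lem:energy}, $V_{z^*}(z(t))$ is nonincreasing. It tends to zero along $t_k$, hence as $t\to\infty$. As $\delta$ in \eqref{coercive} is arbitrary, $z(t)\to z^*$.

\emph{Step 4: the limit lies in $\Upsilon$.} Pass to the limit along $t_k$, marking values at $z^*$ with a star. By \eqref{chain3}, the vector $y^*-\ol y$ has equal entries ($\mathcal G$ is connected) and its first entry is zero ($p\ge1$). So $y^*=\ol y$. By \eqref{small} and strong connectivity, $\lambda^*=\xi^*$, $u^*=\phi^*$ and $Q\phi^*+r\in\im(\one_p)$. By \eqref{chain2}, $B\xi^*=E\phi^*-d$, and summing the entries gives $\one_p^T\phi^*=\one_n^Td$. Thus $\phi^*$ satisfies \eqref{ubar}, so $u^*=\phi^*=\ol u$ and $B\lambda^*=B\xi^*=B\ol\lambda$. Finally, $x^*=\ol x$ and $\theta^*=\ol\theta$ because $h$ and $g$ are injective.
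\end{proof}

\begin{remark}[Equilibria]
Applied to constant solutions, Theorem \ref{thm:main} shows that all equilibria lie in $\Upsilon$. This recovers \citet[Lemma 5]{trip2017}, and shows that $\Upsilon$ is the same whichever equilibrium is used to define it.
\end{remark}

\begin{remark}[Vanishing slopes]
The original proof inverts $\partial f/\partial\mu$ and $\partial g/\partial\theta$. These matrices can be singular under its hypotheses, for instance if $f_k(\mu_k)=\tanh(\mu_k^3)$. That step is easily repaired by using injectivity. In the proof above the issue does not arise.
\end{remark}

\section{Saturated and compartmental flows}\label{sec:extensions}
Step 2 uses only boundedness, continuity and the form \eqref{chain}. We give two consequences, neither of which is needed for Theorem \ref{thm:main}.

\subsection{Hard saturations}
A saturation is constant outside an interval, so it violates Assumption \ref{as:maps}. The control objectives are still met if the steady state is unsaturated.

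\begin{corollary}[Nondecreasing maps]
Let all $h_i,f_k,g_i$ be continuous and nondecreasing. Let Assumptions \ref{as:network}, \ref{as:com} and \ref{as:attain} hold, with $\ol y$, $\ol\lambda$ and $\ol u$ in the interiors of $\mathcal R(h)$, $\mathcal R(f)$ and $\mathcal R(g)$. Then every solution of \eqref{loop} is bounded, $y\to\ol y$, $u\to\ol u$, and $\lambda$ converges.
\end{corollary}

\begin{proof}
The inequality $V_{z^*}\ge0$ and the balance \eqref{balance} remain valid for every equilibrium. For any $\ol z$ as in \eqref{zbar}, the interior condition makes the number $\alpha$ in the proof of Lemma \ref{lem:energy} positive when $\delta$ is large. So the solution is bounded, and Steps 1 and 2 apply. By the computation in Step 4, every limit point $z^*$ has $y^*=\ol y$ and $u^*=\ol u$. Hence $y\to\ol y$ and $u\to\ol u$. Fix one limit point. As in Step 3, $V_{z^*}(z(t))\to0$. Since $V_{z^*}\ge\frac12(\xi-\xi^*)^TT_\xi(\xi-\xi^*)$, we obtain $\lambda=\xi+o(1)\to\xi^*$.
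\end{proof}

\subsection{Compartmental systems}
Now add the term $-N\psi(N^Ty)$ to the right-hand side of the equation for $x$, where $N$ is a constant matrix and $\psi$ acts componentwise by continuous nondecreasing functions. The model of \citet[Theorem 2]{trip2017} is, in their notation, the case $N=[\,B_c\ \ E_c\,]$ and $\psi=(\gamma,\eta)$.

\begin{corollary}[State dependent flows]
Replace $d$ by $\hat d=d+N\psi(N^T\ol y)$ in \eqref{ubar} and in Assumption \ref{as:attain}. Under Assumptions \ref{as:network}--\ref{as:attain}, the conclusions of Theorem \ref{thm:main} hold for the modified closed loop.
\end{corollary}

\begin{proof}
The point $\ol z$ is again an equilibrium. Put $b=N^Ty$ and $\ol b=N^T\ol y$. The dissipation $-\dot V_{z^*}$ gains the nonnegative terms $(b_l-b_l^*)(\psi_l(b_l)-\psi_l(b_l^*))$. For $z^*=\ol z$, Step 1 shows that these tend to zero too. By continuity of $\psi_l$, the first factor is bounded away from zero whenever the second is, so $\psi(b)\to\psi(\ol b)$. Thus \eqref{chain} holds with $\hat d$ in place of $d$, and Steps 2--4 apply.
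\end{proof}

\section{Conclusions and future directions}\label{sec:conclusions}
The main theorem of \citet{trip2017} follows from the energy balance \eqref{balance} and the inequality \eqref{window}. On short time windows the inequality shows that the dissipation vanishes, and on long ones it carries this down the chain \eqref{chain}.

We have not treated their zero forcing result (Theorem 3 there), in which the state $\xi$ is absent and the chain form is lost. The proof also gives no rate of convergence. Since \eqref{window} is quantitative, one may ask which rates it yields when the slopes of the nonlinearities are bounded above and away from zero.

\begin{thebibliography}{99}

\bibitem[Barb\u{a}lat(1959)]{barbalat1959}
I.~Barb\u{a}lat. Syst\`emes d'\'equations diff\'erentielles d'oscillations non lin\'eaires. \emph{Rev. Math. Pures Appl.}, 4:267--270, 1959.

\bibitem[B\"urger and De~Persis(2015)]{burger2015}
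M.~B\"urger and C.~De~Persis. Dynamic coupling design for nonlinear output agreement and time-varying flow control. \emph{Automatica}, 51:210--222, 2015.

\bibitem[Farkas and Wegner(2014)]{farkas2014}
B.~Farkas and S.-A.~Wegner. Variations on Barb\u{a}lat's lemma. arXiv:1411.1611, 2014.

\bibitem[Haddad and Chellaboina(2008)]{haddad2008}
W.~M.~Haddad and V.~Chellaboina. \emph{Nonlinear Dynamical Systems and Control: A Lyapunov-Based Approach}. Princeton University Press, 2008.

\bibitem[Jayawardhana et~al.(2007)]{jayawardhana2007}
B.~Jayawardhana, R.~Ortega, E.~Garc\'ia-Canseco and F.~Casta\~nos. Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits. \emph{Systems \& Control Letters}, 56:618--622, 2007.

\bibitem[Landau(1913)]{landau1913}
E.~Landau. Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen. \emph{Proc. London Math. Soc.}, 13:43--49, 1913.

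\bibitem[Olfati-Saber and Murray(2004)]{olfati2004}
R.~Olfati-Saber and R.~M.~Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automatic Control}, 49:1520--1533, 2004.

\bibitem[Opial(1967)]{opial1967}
Z.~Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem[Redheffer and Walter(1979)]{redheffer1979}
R.~Redheffer and W.~Walter. Inequalities involving derivatives. \emph{Pacific J. Math.}, 85(1), 1979.

\bibitem[Trip et~al.(2017)]{trip2017}
S.~Trip, T.~Scholten and C.~De~Persis. Optimal regulation of flow networks with transient constraints. arXiv:1708.00728, 2017.

\bibitem[Wei and van~der~Schaft(2013)]{wei2013}
J.~Wei and A.~J.~van~der~Schaft. Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows. arXiv:1303.4554, 2013.

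\bibitem[Yamashita et~al.(2018)]{yamashita2018}
S.~Yamashita, T.~Hatanaka, J.~Yamauchi and M.~Fujita. Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions. arXiv:1811.08640, 2018.

\bibitem[You et~al.(2024)]{you2024}
P.~You, Y.~Liu and E.~Mallada. A function-centric analysis of saddle flow dynamics: Stability and algorithm design. arXiv:2409.05290, 2024.

\end{thebibliography}
\end{document}
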